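# Characterizing Identifiable Unsupervised Domain Translation: A Transformation Group Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised domain translation (UDT) learns a map between two domains from unpaired samples. Matching the two distributions does not determine the map, because of measure-preserving automorphisms (MPAs). Shrestha & Fu (2024) proposed matching several label-conditional distributions, and proved identifiability under a sufficiently diverse condition. We show that no finite family of continuous densities in dimension two or more satisfies their condition, and we determine what should replace it.

The replacement asks that the label posterior be constant on no nontrivial connected set of contents. Under it, every continuous solution preserves content up to a *finite* group, and one aligned pair removes that group. The solution may be stochastic and non-invertible, and no smoothness or genericity is assumed. The condition is also necessary for stable recovery. In the one-to-one model, the best uniform error attainable with finitely many aligned pairs equals the largest diameter of a connected set on which the posterior is constant. Without stability there is no comparable characterization: the identifiable problems form a non-Borel set, even for smooth densities.

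For Lipschitz posteriors, the finiteness theorem rests on classical topology. In full generality it is equivalent to the Hilbert–Smith conjecture, a proof of which appeared in 2026.

## 1 Introduction

Domain translation changes the appearance of a sample and keeps its content, as when a sketch is turned into a photograph. When no paired samples are available, the usual approach is to transform the source distribution into the target distribution (Zhu et al., 2017). This criterion is ambiguous. A correct translator composed with an MPA still matches the distributions, but it scrambles the content (Galanti et al., 2018; Moriakov et al., 2020).

Shrestha & Fu (2024) introduced *diversified distribution matching* (DDM) to remove the ambiguity. Samples in both domains carry an auxiliary label, and one translator must match every pair of label-conditional distributions. Their analysis asks only that the translator be continuous. It gives identifiability under a *sufficiently diverse condition* (SDC), and an error bound under a relaxed version of it.

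**Challenge - How Much Diversity Is Enough?** As we show below, the SDC and its relaxation fail for all continuous densities once the dimension is at least two. Later guarantees assume differentiability, together with generic densities (Botvinick-Greenhouse & Yang, 2026) or a structured Jacobian (Shrestha et al., 2026). They do not say which property of a *given* family of conditional distributions makes DDM work. Shrestha and Fu also left open the case in which one content has many styles, so that translation is probabilistic.

**Contributions.** We address both questions.

- **Finite Ambiguity for All Continuous Translators.** We introduce the *connected diversity condition* (CDC). Under it, any continuous solution of DDM acts on content through one element of a finite group, and a single aligned pair identifies that element (Theorem 1). Many-to-many translation is included. Neither cycle consistency nor independence of content and style is needed.
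- **A Necessary and Sufficient Condition for Stability.** In the one-to-one model, we compute exactly the worst-case error of nearly optimal solutions given finitely many well-chosen aligned pairs. It vanishes if and only if the CDC holds (Theorem 2 and Corollary 1).
- **No Characterization without Stability.** No Borel condition on the densities is equivalent to exact identifiability, even when they are positive and infinitely differentiable (Theorem 3).

**Notation.** The push-forward of $P$ by $f$ is $f_\#P$, and $\|\cdot\|$ is the $\ell_2$ norm. A *fibre* of a map is the preimage of a point. Manifolds are topological, Hausdorff and second countable, and may have a boundary. Covering dimension is written $\dim$, the $p$-adic integers $\mathbb Z_p$, and the circle $\mathbb T=\mathbb R/\mathbb Z$. All proofs are in the supplementary material.

## 2 Preliminaries

Let $x\in\mathcal X$ and $y\in\mathcal Y$ be samples from the two domains, which are Borel subsets of Euclidean spaces. The auxiliary variable $u$ takes $I$ values, each with positive probability. We allow a countably infinite alphabet, $I=\infty$.

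**Assumption 1.** There are a connected $d$-manifold $\mathcal C$, with a compatible metric $\operatorname{dist}$, and continuous surjections $c_{\mathcal X}:\mathcal X\to\mathcal C$ and $c_{\mathcal Y}:\mathcal Y\to\mathcal C$ such that:

1. $\mathbb P_x$ has full support in $\mathcal X$, and $c_{\mathcal X}$ is a quotient map with connected fibres.
2. $c_{\mathcal X}(x)$ and $c_{\mathcal Y}(y)$ have the same law $\mu$.
3. For some continuous map $\eta=(\eta_i)_i$ on $\mathcal C$,
$$\Pr(u=i\mid x)=\eta_i(c_{\mathcal X}(x)),\qquad \Pr(u=i\mid y)=\eta_i(c_{\mathcal Y}(y)).$$

We call $\mathcal C$ the content space and $\eta$ the *posterior*. A fibre of $c_{\mathcal X}$ consists of the styles of one content. The quotient property is automatic when $\mathcal X$ is compact, or when $c_{\mathcal X}$ is the projection of a product of content and style. The learner need not know $\mathcal C$, the content maps or $\eta$.

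**Diversified Distribution Matching.** A *translator* is a continuous map $g:\mathcal X\times\mathcal Z\to\mathcal Y$. Its second argument is a noise vector $z$, independent of $(x,u)$, with connected support $\mathcal Z$. It is a *solution* if
$$g_\#(\mathbb P_{x\mid u=i}\otimes\mathbb P_z)=\mathbb P_{y\mid u=i}\quad\text{for all } i.\tag{1}$$
For $w=(x,z)$, the input and output contents are
$$c(w)=c_{\mathcal X}(x),\qquad \hat c(w)=c_{\mathcal Y}(g(w)).$$

In the *one-to-one model*, both content maps are homeomorphisms and $\mathcal Z$ is a point. This is the model of Shrestha & Fu (2024), on a manifold and with a continuous posterior. The ground truth is then $g^\star=c_{\mathcal Y}^{-1}\circ c_{\mathcal X}$.

**Definition 1 (Identifiability and Anchors).** The problem is *identifiable* if every solution has $\hat c=c$. An *anchor* is a point $w$ at which the translator is constrained to satisfy $\hat c(w)=c(w)$.

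An aligned pair $(x,y)$ supplies an anchor through the constraint $g(x,z)=y$ for one value of $z$.

**Definition 2 (Admissible MPA).** An admissible MPA is a continuous map $h:\mathcal C\to\mathcal C$ that preserves each measure $\eta_i\mu$. The set of these maps is denoted by $\mathcal H$.

**The SDC Cannot Be Satisfied.** The SDC requires that any two disjoint, nonempty, connected open sets have different probabilities under some conditional distribution. The relaxed $r$-SDC tolerates exceptions of diameter at most $r$.

**Proposition 1.** *Suppose that finitely many conditional distributions have continuous densities on a closed cube of side $s$ in $\mathcal X\subseteq\mathbb R^D$, where $D\ge2$. Then the cube contains two disjoint connected open sets, each of diameter at least $s$, whose probabilities agree under every conditional distribution.*

Thus the SDC fails, and so does the $r$-SDC for every $r<s$. The idea behind it is nevertheless sound, and connected sets turn out to be the right objects to examine.

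## 3 Identifiable UDT via Connected Diversity

**Intuition - Labels Prevent Stretching.** We begin by describing what the criterion (1) enforces.

**Lemma 1.** *Under Assumption 1, a translator is a solution if and only if $g_\#\mathbb P_w=\mathbb P_y$ and $\eta(\hat c(w))=\eta(c(w))$ for every $w$. In particular, a continuous $h$ belongs to $\mathcal H$ if and only if $h_\#\mu=\mu$ and $\eta\circ h=\eta$.*

If $\eta$ is injective, this settles the matter. In general, however, many contents share a posterior, possibly uncountably many.

Continuity of the translator now becomes useful. The posterior varies little on a small connected set. An admissible MPA sends this set to another connected set on which the posterior varies just as little. If all such sets are small, admissible MPAs cannot stretch the content space.

**Definition 3 (Connected Diversity Condition, CDC).** The posterior $\eta$ is nonconstant on every connected subset of $\mathcal C$ with more than one point.

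Equivalently, the fibres of $\eta$ are totally disconnected. Topologists call such maps *light*. For positive continuous densities, the CDC says that some likelihood ratio varies on each nontrivial connected set. It holds whenever the fibres are countable. It forces $I\ge d+1$ (see Fact 3), a bound that involves only the dimension of the content.

**Lemma 2.** *Under Assumption 1 and the CDC, $\mathcal H$ is a compact, metrizable, totally disconnected group of homeomorphisms, and it acts continuously on $\mathcal C$.*

**Identifiability Characterization.** Lemma 2 excludes continuous families of MPAs. It still permits a Cantor set of them accumulating at the identity, in which case no approximate knowledge of the translator would isolate the truth. Our main theorem excludes this as well.

**Theorem 1 (Finite Ambiguity).** *Suppose that Assumption 1 and the CDC hold. Then $\mathcal H$ is a finite group. For every solution $g$ there is one $h\in\mathcal H$ such that*
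$$c_{\mathcal Y}(g(x,z))=h(c_{\mathcal X}(x))\quad\text{for all }x,z.$$
*Moreover:*

*(a) There is an open dense set $\mathcal C^\circ\subseteq\mathcal C$ such that a single anchor with content in $\mathcal C^\circ$ forces $h=\mathrm{id}$.*

*(b) For every nonempty open $U\subseteq\mathcal C$ there is $\nu_U>0$, independent of $\eta$ and $\mu$, with the following property. If all fibres of $\eta$ that meet $U$ have diameter below $\nu_U$, then the problem is identifiable without anchors.*

In particular, the output content depends on neither the input style nor the noise, although (1) contains no term that asks for this. Part (b) says that rough localization by the labels on one open set gives exact recovery everywhere.

When $\dim\eta(\mathcal C)\le d+1$, the proof uses only classical results. This covers every locally Lipschitz posterior on a smooth manifold, and every continuous posterior with $I\le d+2$. For the remaining cases we use the Hilbert–Smith theorem (OpenAI, 2026). That dependence is unavoidable:

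**Proposition 2.** *Let a compact totally disconnected group $\Gamma$ act faithfully and continuously on $\mathcal C$. Then some one-to-one model with $I=\infty$ satisfies Assumption 1 and the CDC, and has $\Gamma\subseteq\mathcal H$.*

Taking $\Gamma$ finite shows that the finite ambiguity cannot be removed in general. Taking $\Gamma=\mathbb Z_p$ shows that Theorem 1 rules out faithful $p$-adic actions on connected manifolds. This is a standard equivalent form of the Hilbert–Smith conjecture (see Pardon, 2013).

**Robust Identifiability and Necessity.** A learner satisfies (1) only approximately. Let $\mathcal X,\mathcal Y,\mathcal Z$ be compact, and let $W_1$ be the Wasserstein distance. Following Lemma 1, call a translator an *$\varepsilon$-solution* if
$$W_1(g_\#\mathbb P_w,\mathbb P_y)\le\varepsilon,\qquad \sup_w\|\eta(\hat c(w))-\eta(c(w))\|\le\varepsilon .$$
The second quantity compares the label posteriors of the input and the output, so it refers only to observable distributions.

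For a finite set $A$ of anchors, define the limiting worst-case error
$$E(A)=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\sup_w\operatorname{dist}(\hat c(w),c(w)):\ g\text{ is an $\varepsilon$-solution with }\hat c=c\text{ on }A\Big\},$$
where $\sup\emptyset=0$. We measure the violation of the CDC by
$$r=\sup\{\operatorname{diam}B:\ B\subseteq\mathcal C\text{ is connected and $\eta$ is constant on }B\}.$$
The CDC holds exactly when $r=0$.

**Theorem 2 (Sharp Robust Identifiability).** *Suppose that Assumption 1 holds and $\mathcal X,\mathcal Y,\mathcal Z$ are compact.*

*(a) $\inf_AE(A)\le r$, where the infimum is over finite sets of anchors.*

*(b) If $r=0$, then for every $\tau>0$ there is $\varepsilon>0$ such that every $\varepsilon$-solution satisfies*
$$\min_{h\in\mathcal H}\ \sup_w\operatorname{dist}\big(\hat c(w),h(c(w))\big)\le\tau .$$
*Consequently $E(\{w\})=0$ whenever $c(w)\in\mathcal C^\circ$.*

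*(c) Consider the one-to-one model with $d\ge2$, where $\mu$ has no atoms and $\mu(\partial\mathcal C)=0$. Then $E(A)\ge r$ for every finite $A$, and hence $\inf_AE(A)=r$. The lower bound holds even among homeomorphisms that match the marginal distribution exactly.*

**Corollary 1.** *In the setting of Theorem 2(c), the following are equivalent:*

1. *The CDC holds.*
2. *$E(A)=0$ for some finite set $A$.*
3. *$E(\{w\})=0$ for all $w$ in an open dense set.*

So either one aligned pair gives stable recovery, or no finite number of pairs does. No Lipschitz bound on the translator is involved.

Theorem 2 also applies in two situations common in practice.

- *Weak losses.* Suppose that the translators lie in an equicontinuous class and the $W_1$ errors in (1) tend to zero. Every uniform limit is a solution. By Arzelà–Ascoli and Lemma 1, the translators are therefore $\varepsilon$-solutions with $\varepsilon\to0$.
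- *Hard labels.* Suppose that the labels partition $\mathcal C$ into classes, on each of which some continuous posterior $\eta$ varies by at most $\varepsilon$. A translator that matches the class-conditional distributions preserves the class almost surely. By continuity it is an $\varepsilon$-solution for $\eta$.

**Why Stability Is Needed for a Characterization.** One might hope to weaken the CDC until it describes exact identifiability. A natural candidate is that the posterior have full Jacobian rank almost everywhere. The next theorem rules out this candidate, together with every other Borel condition.

**Theorem 3 (No Borel Characterization).** *Let $d\ge2$, and consider the one-to-one model on $\mathcal C=[0,1]\times\mathbb T\times[0,1]^{d-2}$ with uniform $\mu$ and $I=d+1$. There are strictly positive $C^\infty$ posteriors $\eta^K$, indexed continuously by the nonempty compact subsets $K$ of a Cantor set, such that $D\eta^K$ has rank $d$ almost everywhere and:*

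*(a) If $K$ is countable, the problem is identifiable.*

*(b) If $K$ is uncountable, every finite set of anchors is respected by infinitely many invertible solutions.*

*In particular, the identifiable posteriors do not form a Borel subset of $C^\infty(\mathcal C,\mathbb R^{d+1})$.*

No criterion obtained from the densities and their derivatives by countably many measurable operations can therefore be both necessary and sufficient. Nor can identifiability be tested consistently from samples. Indeed, for each sample size the acceptance probability of a test is continuous in $\eta$, so the set on which it tends to one is Borel.

## 4 Related Works

The role of MPAs in UDT was studied by Galanti et al. (2018) and Moriakov et al. (2020). Gulrajani & Hashimoto (2022) treated linear translators. The DDM criterion, admissible MPAs, and the idea of measuring lack of diversity by diameters of connected sets are due to Shrestha & Fu (2024). The criterion was later extended to flow matching (Shrestha & Fu, 2025).

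Three recent works are closest to ours. Botvinick-Greenhouse & Yang (2026) identify diffeomorphisms from more than $2d+1$ generic densities, by making the likelihood ratios an embedding. Shrestha et al. (2026) obtain identifiability from one aligned pair under a sparsity assumption on the Jacobian. For counterfactual maps, Braun et al. (2026) use local injectivity and recurrence to show that symmetries have finite order, and then apply Smith theory. Theorem 1 needs no differentiability or local injectivity, and it allows stochastic translators. We know of no earlier counterpart of Corollary 1 or Theorem 3.

Several ingredients of the proofs are borrowed. Lemma 1 is the convexity argument behind the equivalence of experiments (Blackwell, 1953). The metric in Lemma 2 comes from the theory of light maps (Whyburn, 1942) and is also used for Reeb graphs (Bauer et al., 2014). Compactness arguments for isometry groups go back to van Dantzig & van der Waerden (1928). Our use of Yang's (1960) theorem follows the strategy of Repovš & Ščepin (1997). Twist maps are familiar MPAs (Hyvärinen & Pajunen, 1999), and non-Borel sets have been used to rule out classifications in ergodic theory (Foreman et al., 2011).

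## 5 Analytical Validation

We illustrate the results with examples that can be worked out exactly.

**Classes That Differ in Mean.** Take $d+1$ Gaussian classes on $\mathbb R^d$ with a common covariance and affinely independent means. The log-likelihood ratios form an invertible affine map. Hence $\eta$ is injective and $\mathcal H$ is trivial. For $d\ge2$, even this example violates the SDC.

**Classes That Differ in Variance.** Take $d+1$ centered Gaussian classes whose precision matrices are diagonal and affinely independent. The posterior at $a\in\mathbb R^d$ determines exactly $(a_1^2,\dots,a_d^2)$, so the CDC holds. A free orbit lies in one fibre, which gives $|\mathcal H|\le2^d$. Thus $\mathcal H$ consists of the sign changes. One anchor whose content has no zero coordinate suffices, whatever the dimension of the style.

**A Posterior That Is Nowhere Injective.** On $[0,1]^d$, let $\eta$ be an injective affine function of $(a_j+\tau f(a_j))_{j\le d}$, where $f$ is continuous and nowhere differentiable and $\tau>0$. Each coordinate function is monotone on no interval. So $\eta$ is injective on no open set, while its fibres are totally disconnected and have diameter $O(\tau)$. By Theorem 1(b), the problem is identifiable for small $\tau$.

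## 6 Conclusion

DDM works when the label posterior varies on every nontrivial connected set of contents. This condition reduces the ambiguity of all continuous translators to a finite group. In the one-to-one model it is also exactly what stable recovery from finitely many aligned pairs requires. Exact identifiability alone admits no Borel characterization.

**Limitations.** We assume a continuous posterior and a common content distribution on a manifold. Necessity is proved in the one-to-one model, for uniform error. We give no convergence rates, optimization guarantees or experiments. When $\dim\eta(\mathcal C)>d+1$, Theorems 1 and 2(b) and Corollary 1 depend on the preprint of OpenAI (2026), whose proof we have not checked. No other result depends on it.

---

# Supplementary Material

## A Preliminaries

### A.1 Standard Notions

The nonempty compact subsets of a compact metric space form a compact space in the Hausdorff metric, and limits of connected sets are connected. Under a closed continuous surjection with connected fibres, preimages of connected sets are connected.

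A nonempty closed subsemigroup of a compact group is a subgroup. In a compact totally disconnected group, every neighborhood of the identity contains an open subgroup, which has finite index.

### A.2 Cited Results

In Facts 1, 2 and 4, $M$ is a connected $d$-manifold without boundary.

**Fact 1** (Newman, 1931; Dress, 1969). Fix a compatible metric on $M$ and a nonempty open set $U\subseteq M$. There is $\nu_U>0$ such that any finite group of homeomorphisms of $M$ whose elements all move every point of $U$ by less than $\nu_U$ is trivial.

**Fact 2** (Yang, 1960). If $\mathbb Z_p$ acts faithfully and continuously on $M$, then $\dim(M/\mathbb Z_p)\ge d+2$.

**Fact 3** (Hurewicz & Wallman, 1941, Chapters III, VI and VII). Let $f$ be a continuous map from a $\sigma$-compact metrizable space $O$ to a metric space. If its fibres are totally disconnected, then $\dim O\le\dim f(O)$. Also, the covering dimension of a separable metric space is at most its Hausdorff dimension.

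The first assertion combines the theorem on dimension-lowering maps, applied to compact pieces, with the countable sum theorem.

**Fact 4** (Hilbert–Smith theorem; OpenAI, 2026). A locally compact, second countable Hausdorff group that acts faithfully and jointly continuously on $M$ is a Lie group.

**Fact 5** (Oxtoby & Ulam, 1941). Let a finite Borel measure on a closed cube have no atoms, have full support and vanish on the boundary. Then some homeomorphism of the cube carries it to a multiple of Lebesgue measure.

**Fact 6** (Hurewicz; see Kechris, 1995, Theorem 27.5). In the space of compact subsets of a Cantor set, the countable ones do not form a Borel set.

## B Proofs of Lemmas and Propositions

### B.1 Proof of Proposition 1

Take the cube to be $[0,s]^D$, and write its points as $(v,t)$ with $t\in[0,s]$. Let $p=(p_1,\dots,p_I)$ be the vector of densities. Let $V$ be the span of its values on the cube, and let $n=\dim V$.

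Choose interior points $(v_m,t_m)$, $m\le n$, at which the values of $p$ form a basis of $V$. This is an open condition and $D\ge2$, so we may take the $v_m$ distinct. Choose a continuous $\gamma:[0,s]^{D-1}\to(0,s)$ with $\gamma(v_m)=t_m$. Choose nonzero continuous bumps $0\le\chi_m\le1$ around the $v_m$, with disjoint supports. If the supports are small enough, the vectors
$$b_m=\int\chi_m(v)\,p(v,\gamma(v))\,dv$$
also form a basis of $V$.

For $\theta\in[-\frac12,\frac12]^n$ and small $\tau>0$, let $v$ range over $(0,s)^{D-1}$ and set
$$A_\theta=\Big\{0<t-\gamma(v)<\tau\Big(1+\sum_m\theta_m\chi_m(v)\Big)\Big\},\qquad B=\{-\tau<t-\gamma(v)<0\}.$$
These are disjoint connected open subsets of the cube, of diameter at least $s$. By uniform continuity of $p$,
$$\frac1\tau\Big(\int_{A_\theta}p-\int_Bp\Big)=\sum_m\big(\theta_m+e_{\tau,m}(\theta)\big)b_m,$$
where $e_\tau$ is continuous and tends to zero uniformly as $\tau\to0$. For small $\tau$, Brouwer's theorem gives $\theta=-e_\tau(\theta)$. For this $\theta$ the two integrals agree. ∎

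### B.2 Proof of Lemma 1

The label has the same law in both domains. Hence (1) says that $(u,g(w))$ has the law of $(u,y)$.

Suppose that this holds. Then $g_\#\mathbb P_w=\mathbb P_y$, so $\hat c(w)$ has law $\mu$. Let $e_u$ be the indicator vector of the label. We have
$$\mathbb E[e_u\mid w]=\eta(c(w)),\qquad \mathbb E[e_u\mid g(w)]=\eta(\hat c(w)).$$
By the tower property, $\eta(\hat c)$ is a conditional expectation of $\eta(c)$. The two have the same law, so
$$\mathbb E\|\eta(c)-\eta(\hat c)\|^2=\mathbb E\|\eta(c)\|^2-\mathbb E\|\eta(\hat c)\|^2=0 .$$
Continuity and full support give equality at every $w$.

Conversely, suppose that the two stated conditions hold. For every Borel set $B$,
$$\Pr(u=i,\ g(w)\in B)=\mathbb E\big[\eta_i(c_{\mathcal Y}(g(w)))\,1_B(g(w))\big]=\Pr(u=i,\ y\in B).$$

Finally, $\mu$ has full support because $c_{\mathcal X}$ is a continuous surjection. The assertion about $\mathcal H$ is therefore the same argument with $\mathcal X=\mathcal Y=\mathcal C$. ∎

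### B.3 Proof of Lemma 2

**Proof Idea.** The posterior defines a metric in which admissible MPAs cannot increase distances. Since they preserve $\mu$, they cannot decrease distances either.

**Step 1: The metric.** For $a,b\in\mathcal C$, define
$$\rho(a,b)=\inf\{\operatorname{diam}\eta(\gamma):\ \gamma\text{ is a path from $a$ to }b\}.$$
This function is bounded and symmetric. Concatenating paths gives the triangle inequality. Also $\|\eta(a)-\eta(b)\|\le\rho(a,b)$. If $b\to a$, then $\rho(a,b)\to0$, because $\eta$ is continuous and $\mathcal C$ is locally path connected.

Conversely, let $N$ be a compact neighborhood of $a$. We claim that $\inf_{b\notin N}\rho(a,b)>0$. Otherwise there are paths from $a$, stopped on first reaching the frontier of $N$, on which the diameter of $\eta$ tends to zero. A subsequence converges in the Hausdorff metric. The limit is connected, contains $a$ and a frontier point, and has constant posterior. This contradicts the CDC.

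Hence $\rho$ is a metric that induces the topology of $\mathcal C$.

**Step 2: Admissible MPAs preserve distances.** Let $h\in\mathcal H$. It sends paths to paths and preserves $\eta$, so
$$\rho(h(a),h(b))\le\rho(a,b).$$
The two sides have the same integral under $\mu\otimes\mu$. They agree almost everywhere, and hence everywhere by continuity and full support.

**Step 3: A compact group.** Let $\widehat{\mathcal C}$ be the completion of $(\mathcal C,\rho)$. It is separable, and $\eta$ extends continuously to it. The dense, locally compact subset $\mathcal C$ is open in it, and $\mu$ has full support in it.

Let $G$ be the set of distance-preserving maps $\widehat{\mathcal C}\to\widehat{\mathcal C}$ that preserve $\mu$. The image of such a map is closed and has full measure, so the map is onto. Thus $G$ is a group. With the topology of pointwise convergence it is a metrizable topological group, and it acts continuously.

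Fix $a\in\widehat{\mathcal C}$ and $\delta>0$. The balls of radius $\delta$ centered on the orbit $Ga$ all have the same positive measure. Hence every $2\delta$-separated subset of $Ga$ is finite, and $Ga$ has compact closure. A diagonal argument on a countable dense set now shows that every sequence in $G$ has a pointwise convergent subsequence. The limit preserves distances, and it preserves $\mu$ by bounded convergence. So $G$ is compact.

**Step 4: The subgroup $\mathcal H$.** Put $F=\widehat{\mathcal C}\setminus\mathcal C$, which is closed. By Step 2, extension to the completion identifies $\mathcal H$ with
$$\{h\in G:\ h^{-1}(F)\subseteq F,\ \eta\circ h=\eta\}.$$
This is a closed subsemigroup of $G$, and hence a compact subgroup. Its elements are therefore homeomorphisms of $\mathcal C$.

An orbit in $\mathcal C$ of the identity component of $\mathcal H$ is a connected subset of a fibre of $\eta$. By the CDC it is a point. So the identity component is trivial. ∎

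### B.4 Proof of Proposition 2

Take $\mathcal X=\mathcal Y=\mathcal C$, embedded in a Euclidean space. Obtain $\mu$ by averaging a probability measure of full support over the Haar measure of $\Gamma$.

Choose a countable uniformly dense family of compactly supported continuous functions $\mathcal C\to[0,1]$. Let $f_1,f_2,\dots$ be their averages over $\Gamma$. Distinct orbits are disjoint compact sets, so these averages separate orbits. Set
$$\eta_{2j-1}=2^{-j}\,\frac{1+f_j}3,\qquad \eta_{2j}=2^{-j}\,\frac{2-f_j}3 .$$
This is a continuous posterior whose fibres are the orbits. Each orbit is a coset space of a compact totally disconnected group, and so is totally disconnected. Thus the CDC holds. Since $\Gamma$ preserves $\mu$ and $\eta$, we have $\Gamma\subseteq\mathcal H$. ∎

## C Proofs of Theorems

### C.1 Proof of Theorem 1

**Solutions act on content.** The map $c:\mathcal X\times\mathcal Z\to\mathcal C$ is a quotient map. Its fibres $c_{\mathcal X}^{-1}(a)\times\mathcal Z$ are connected.

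Let $g$ be a solution. By Lemma 1, $\hat c(c^{-1}(a))$ is a connected set on which $\eta$ equals $\eta(a)$. By the CDC it is a single point, which we call $h(a)$. Then $\hat c=h\circ c$, and $h$ is continuous by the quotient property. Lemma 1 gives $h_\#\mu=\mu$ and $\eta\circ h=\eta$. Hence $h\in\mathcal H$.

**Finiteness.** Let $M=\mathcal C\setminus\partial\mathcal C$. It is connected, dense and invariant under homeomorphisms. So $\mathcal H$ acts faithfully on it.

First suppose that $\dim\eta(\mathcal C)\le d+1$. This holds if $I\le d+2$. By Fact 3 it also holds if $\eta$ is locally Lipschitz on a smooth manifold.

Assume that $\mathcal H$ is infinite. Fix a nonempty open $U$ with compact closure in $M$. The elements that move every point of $\overline U$ by less than $\nu_U$ form a neighborhood of the identity. By Lemma 2, this neighborhood contains an open subgroup, which is infinite. By Fact 1, the subgroup is torsion-free. The closed subgroup generated by one of its nonidentity elements is procyclic and torsion-free, and so is a nonempty product of groups $\mathbb Z_p$. Hence some $\mathbb Z_p$ acts faithfully on $M$ and preserves $\eta$.

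The orbit space $O=M/\mathbb Z_p$ is $\sigma$-compact and metrizable, and $\eta$ induces a continuous map $\bar\eta$ on it. Each fibre of $\eta$ in $M$ is locally compact and totally disconnected, so it has a basis of compact open sets. The orbit map is open, so their images form a basis of compact open sets in the corresponding fibre of $\bar\eta$. The fibres of $\bar\eta$ are thus totally disconnected. Facts 2 and 3 now give
$$d+2\le\dim O\le\dim\eta(\mathcal C)\le d+1,$$
a contradiction.

In the general case, Lemma 2 and Fact 4 show that $\mathcal H$ is a Lie group. A compact totally disconnected Lie group is finite.

**Part (a).** Let $h\in\mathcal H\setminus\{\mathrm{id}\}$. Its fixed set is closed. By Fact 1, applied to the finite group generated by $h$, that set has empty interior. Let $\mathcal C^\circ$ be the complement of these finitely many fixed sets. It is open and dense, and only the identity fixes a point of it.

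**Part (b).** Take $\nu_U$ from Fact 1 for $U\cap M$. Orbits of $\mathcal H$ lie in fibres of $\eta$. So every element of $\mathcal H$ moves every point of $U$ by less than $\nu_U$, and $\mathcal H$ is trivial. ∎

### C.2 Proof of Theorem 2 and Corollary 1

**A uniform estimate.** Here $\mathcal C$ is compact. Fix $\tau>0$. There is $\delta>0$ such that
$$B\subseteq\mathcal C\text{ connected},\quad \operatorname{diam}\eta(B)\le\delta\quad\Longrightarrow\quad\operatorname{diam}B\le r+\tau.\tag{2}$$
Otherwise, a Hausdorff limit of the closures of counterexamples would be a connected set with constant posterior and diameter at least $r+\tau$.

Cover $\mathcal C$ by finitely many nonempty connected sets $N_j$ with $\operatorname{diam}N_j\le\tau$ and $\operatorname{diam}\eta(N_j)\le\delta/2$. The map $c$ is closed and has connected fibres, so each $S_j=c^{-1}(N_j)$ is connected. Choose $w_j\in S_j$.

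For an $\varepsilon$-solution with $\varepsilon\le\delta/4$, the set $\hat c(S_j)$ is connected, and its image under $\eta$ has diameter at most $\delta/2+2\varepsilon\le\delta$. By (2),
$$\operatorname{diam}\hat c(S_j)\le r+\tau\quad\text{for all }j.\tag{3}$$

**Part (a).** Use the $w_j$ as anchors. For $w\in S_j$,
$$\operatorname{dist}(\hat c(w),c(w))\le\operatorname{dist}(\hat c(w),\hat c(w_j))+\operatorname{dist}(c(w_j),c(w))\le r+2\tau .$$
Since $\tau$ is arbitrary, (a) follows.

**Part (b).** Let $g_n$ be $\varepsilon_n$-solutions with $\varepsilon_n\to0$, and let $\hat c_n$ be their output contents. Carry out the construction above for $\tau=1,\frac12,\frac13,\dots$. Pass to a subsequence along which $\hat c_n$ converges at all the resulting points $w_j$.

By (3) with $r=0$, this subsequence is uniformly Cauchy. Its limit is continuous. It is also constant on each fibre of $c$, because for each $\tau$ that fibre lies in some $S_j$. So the limit is $h\circ c$ for a continuous $h$.

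The two inequalities that define an $\varepsilon_n$-solution give $h_\#\mu=\mu$ and $\eta\circ h=\eta$ in the limit. Hence $h\in\mathcal H$. Every sequence has such a subsequence, which proves the first assertion.

If all $g_n$ respect an anchor $w$, then $h$ fixes $c(w)$. For $c(w)\in\mathcal C^\circ$ this forces $h=\mathrm{id}$. Thus $E(\{w\})=0$.

**Part (c).** Let $B$ be a nonempty connected set on which $\eta$ equals $\eta_0$, and fix $\varepsilon>0$. Let $U$ be the component of $\{a:\|\eta(a)-\eta_0\|<\varepsilon/2\}$ that contains $B$. Since $d\ge2$, the open set
$$U'=U\setminus(\partial\mathcal C\cup c(A))$$
is connected and dense in $U$.

Consider the group of $\mu$-preserving homeomorphisms with compact support in $U'$. We claim that it acts transitively on $U'$.

Every point of $U'$ is interior to a coordinate cube in $U'$ with $\mu$-null boundary, because concentric cubes have disjoint boundaries. By Fact 5 we may take $\mu$ to be a multiple of Lebesgue measure on this cube. An interior point can then be moved to any nearby point as follows. Rotate about their midpoint, in a plane containing both points, by an angle that depends continuously on the distance from the midpoint. Let the angle be $\pi$ at the distance of the two points, and zero outside a slightly larger ball. This homeomorphism preserves volume. So all orbits in $U'$ are open, and connectedness proves the claim.

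For any $h$ in this group, put $g=c_{\mathcal Y}^{-1}\circ h\circ c_{\mathcal X}$. This homeomorphism matches the marginal distribution exactly and respects the anchors. It is an $\varepsilon$-solution, because $h$ preserves $U$ and fixes its complement. By transitivity, the supremum of its error over $h$ is at least $\operatorname{diam}U'\ge\operatorname{diam}B$. Letting $\varepsilon\downarrow0$ and taking the supremum over $B$ gives $E(A)\ge r$.

**Corollary 1.** Part (b) gives $1\Rightarrow3$. The implication $3\Rightarrow2$ is immediate, and part (c) gives $2\Rightarrow1$. ∎

### C.3 Proof of Theorem 3

**Proof Idea.** We arrange that an admissible MPA can only rotate circles, by an angle that is locally constant outside $K$. A continuous angle of this kind is constant when $K$ is countable. When $K$ is uncountable, it can be a Cantor function.

**Step 1: The posteriors.** Identify both domains with $\mathcal C$, so that the solutions are the elements of $\mathcal H$. Write points as $(t,\theta,v)$. Fix a Cantor set of measure zero in $[\frac13,\frac23]$, and let $K$ be a nonempty compact subset of it.

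For $n\ge0$, put $\delta_n=4^{-n}/10$. Let $b_n$ be a smooth probability density supported in $[-\delta_n,\delta_n]$, obtained by rescaling a fixed one. Define
$$\chi_n=b_n*\big(\operatorname{dist}(\cdot,K)-2\delta_n\big)_+ .$$
On $[0,1]$ we have $0\le\chi_n\le1$, and
$$\chi_n(t)=0\ \text{ if }\operatorname{dist}(t,K)\le\delta_n,\qquad \chi_n(t)>0\ \text{ if }\operatorname{dist}(t,K)>3\delta_n.\tag{4}$$
With $\psi(\theta)=\cos2\pi\theta+\sin4\pi\theta$, set
$$F(t,\theta)=\sum_{n\ge0}e^{-16^n}\chi_n(t)\,\psi(4^n\theta).$$
Then $|F|<1$. Let $\phi=(t,F,v)\in[-1,1]^d$, and define
$$\eta^K_i=\frac{2+\phi_i}{4d}\quad(i\le d),\qquad \eta^K_{d+1}=1-\sum_{i\le d}\eta^K_i .$$
All coordinates are positive.

Derivatives of order $j$ of the $n$-th term of $F$ are $O(4^{nj}e^{-16^n})$, uniformly in $K$. Each $\chi_n$ depends continuously on $K$ in $C^\infty$. So $K\mapsto\eta^K$ is continuous into $C^\infty$.

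The function $F(t,\cdot)$ extends to an entire function. The frequencies $4^n$ and $2\cdot4^n$ are all distinct, so by (4) it is nonconstant for $t\notin K$. For such $t$, its fibres and its critical set in $\mathbb T$ are finite. Hence $D\eta^K$ has rank $d$ almost everywhere.

**Step 2: The admissible MPAs.** By Lemma 1, any $h\in\mathcal H$ preserves $t$, $v$ and $F$. It therefore acts on each circle $\{t\}\times\mathbb T\times\{v\}$. By Fubini's theorem and continuity, it preserves the uniform measure on every one of these circles.

Let $t\notin K$. The restriction of $\eta^K$ to the circle satisfies the CDC, so by Lemma 2 the restriction of $h$ is a homeomorphism. A length-preserving homeomorphism of $\mathbb T$ has the form $\theta\mapsto\pm\theta+\omega$.

Take any $n$ with $\chi_n(t)>0$. Invariance of $F$ at frequency $4^n$ gives $4^n\omega=0$ in $\mathbb T$. Invariance at frequency $2\cdot4^n$ then excludes the minus sign. The complement of $K$ is dense, so everywhere
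$$h(t,\theta,v)=(t,\theta+\omega(t,v),v),\tag{5}$$
where $\omega$ is continuous with values in $\mathbb T$ and
$$4^n\omega(t,v)=0\quad\text{whenever }\chi_n(t)>0.\tag{6}$$
Conversely, for every continuous $\omega$ satisfying (6), formula (5) defines an invertible element of $\mathcal H$.

**Step 3: Countable $K$.** Fix $v$. By (4) and (6), $\omega(\cdot,v)$ takes finitely many values near each $t\notin K$. It is therefore constant on each component of $[0,1]\setminus K$. If $K$ is countable, its range is countable and connected, and so is a point.

Since $\operatorname{dist}(0,K)\ge\frac13>3\delta_0$, we have $\chi_0(0)>0$, and (6) gives $\omega(0,v)=0$. Thus $h=\mathrm{id}$, which proves (a).

**Step 4: Uncountable $K$.** Given finitely many anchors, some closed interval that avoids their $t$-coordinates meets $K$ in an uncountable set. By the Cantor–Bendixson theorem, this intersection contains a nonempty perfect set $P$.

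List the bounded complementary intervals of $P$ as $J_1,J_2,\dots$, in order of nonincreasing length. Put
$$n_m=\min\{n:\delta_n<|J_m|\}.$$
The sequence $n_m$ is nondecreasing and tends to infinity. If $t\in J_m$ and $\chi_n(t)>0$, then (4) gives $\delta_n<\operatorname{dist}(t,K)\le|J_m|$, so $n\ge n_m$. On $P$ itself all $\chi_n$ vanish.

It is therefore enough to construct a continuous real function $\omega(t)$ that equals $0$ to the left of $P$, equals $1$ to its right, and takes a constant value in $4^{-n_m}\mathbb Z$ on each $J_m$.

Begin with the two outer intervals, and treat the $J_m$ in order. Let $a\le b$ be the values on the nearest treated intervals to the left and right of $J_m$. Both lie in $4^{-n_m}\mathbb Z$. Give $J_m$ the value $(a+b)/2$ if this number also lies in $4^{-n_m}\mathbb Z$. Otherwise give it the value $a$. The resulting function is nondecreasing.

Suppose that at some stage two adjacent treated intervals have values $a<b$. Until $(a+b)/2$ is assigned, some adjacent pair continues to have exactly these values. Infinitely many complementary intervals lie between any two, because $P$ is perfect and nowhere dense. Also, $4^{-n_m}\mathbb Z$ contains $(a+b)/2$ for all large $m$. So this midpoint is eventually assigned. By induction, every dyadic number in $[0,1]$ occurs as a value.

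A nondecreasing function on a dense set, with dense range in $[0,1]$, extends continuously. This gives the required $\omega$. Modulo $1$, it satisfies (6) and vanishes at the anchors. The same is true of $2\omega,3\omega,\dots$, and these give distinct maps in (5). This proves (b).

**Step 5: The set is not Borel.** Under the continuous map $K\mapsto\eta^K$, the preimage of the identifiable posteriors is the family of nonempty countable compact sets. By Fact 6 this family is not Borel. Hence the identifiable posteriors do not form a Borel set. ∎
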